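\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{{\bf X}}
\newcommand{\y}{{\bf y}}

\begin{document}

\title{Global Correction of Selection Bias in Divide-and-Conquer Regression for Any Number of Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the aggregation of $N$ sparse regression fits, each computed from $m$ observations, when only the fits and the Gram matrices are retained. Lin and Li (2019) proved root-$n$ consistency, $n=Nm$, for all $N$ and $m$ under a closed representation of the local estimators. For the LASSO this representation requires every batch to recover the true signs, and the resulting variance is inflated. We dispense with the representation. Our tool is a convex loss that can be evaluated from the local fits, up to a constant, whichever insignificant variables they omit. It covers the LASSO with data-driven tuning, nonconvex penalties and subset selection. For symmetric errors of unknown distribution and fixed dimension, we obtain root-$n$ consistency and asymptotic normality with no restriction on $N$, even when $m$ is fixed. If the local selection threshold is of the order of the noise, the rate is uniform in the coefficients, however weak. For fixed coefficients and $m\to\infty$, we attain the variance of oracle least squares on the pooled data. Lower bounds show that uniformity fails for larger thresholds, and they give the exact order of the admissible $N$ when symmetry is dropped.
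\end{abstract}

\section{Introduction}

Divide-and-conquer (DC) methods split $n$ observations into $N$ batches of size $m$, fit a model to each batch and combine the fits. Averaging reduces variance but leaves bias, so it matches the full data estimator only when $N$ is limited, typically by $N=o(m)$; see Zhang, Duchi and Wainwright (2013), Rosenblatt and Nadler (2016) and, for the role of additional data at the server, Tepav\v{c}evi\'c, Jakoveti\'c and Savi\'c (2026). For penalized regression, Chen and Xie (2014) combined voting with weighted averaging, again for a limited number of batches.

Most remedies ask the batches for more than their fits. Lee et al.\ (2017) and Battey et al.\ (2018) debias each LASSO locally. Wang et al.\ (2017) and Jordan, Lee and Yang (2019) collect gradients over several rounds. Salehkaleybar, Sharifnassab and Golestani (2021) and Montagnani, Coolen and Jonker (2026) design richer one-round messages, and Lin and Lu (2019) use local residual adjustments. In a linear model, keeping the Gram matrix and all covariate--response products reproduces pooled least squares exactly (Chen et al., 2006; Lin and Xi, 2011; Alsulaimawi, 2026). A sparse fit, however, discards the products of the variables it omits. These remedies are therefore unavailable when the fits have been archived or published and the responses are gone.

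Lin and Li (2019) proposed to correct the bias globally, from the local estimators and design summaries alone. They write each local estimator as the parameter, plus a bias that is linear in a known covariate ${\bf v}_j$, plus a centered error. They then estimate the intercept of this regression. Their Theorems 3.3 and 3.4 give root-$n$ consistency and asymptotic normality for all $N$ and $m$. This result has three limitations. For the LASSO, the representation holds only on the event that the batch recovers the true signs. The covariates ${\bf v}_j$ must vary across batches. Finally, the variance is multiplied by $1+E({\bf v})^T\mathrm{Cov}({\bf v})^{-1}E({\bf v})$. The first limitation is substantive: Section 2.2 gives an example with normal errors in which their estimator is inconsistent.

We treat the same problem without the representation. An omitted variable is a censored measurement, and we build a loss whose gradient is constant along every direction that a batch could have censored. In one dimension this is the idea of the symmetrically trimmed least squares of Powell (1986). With several correlated variables the censored regions overlap and hide different directions, and they depend on a selection rule that we do not model. We handle this with nested neighborhoods of a family of affine subspaces. Compatible neighborhoods of this kind are familiar in stratification theory (Mather, 2012), and we show that they can be built into a convex loss. Estimation from coarsened data has also been studied for Gaussian distributions and a fixed partition (Fotakis et al., 2021); we assume neither. The results are as follows.

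\begin{enumerate}
\item[1)] {\it Arbitrary local selection.} We need only a bound $t^2$ on the increase in the residual sum of squares caused by the omitted variables. Sign recovery, an irrepresentable condition and heterogeneous designs are not required.
\item[2)] {\it Root-$n$ rate.} For bounded $t$ and symmetric errors with enough spread, the mean square error is $O(1/n)$ for all $N$ and $m$, with no lower bound on the nonzero coefficients. Studentized normality holds as $N\to\infty$ (Theorems 3.3 and 3.4).
\item[3)] {\it Oracle efficiency.} For fixed coefficients, $m\to\infty$ and any $N$, the inflation factor above is replaced by one (Theorem 3.5).
\item[4)] {\it Sharpness.} No estimator is uniformly root-$n$ consistent if $t\to\infty$. Without symmetry, fixed coefficients and $t\to\infty$ allow the root-$n$ rate exactly when $N=O(m^2/t^2)$ (Theorems 4.1 and 4.2).
\end{enumerate}

As in Lin and Li (2019), the dimension is fixed. Section 2 formulates the problem and gives examples. Section 3 defines the estimator and states its properties. Section 4 contains the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

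\section{Problem Formulation}

\subsection{Divide-and-conquer}

Batch $j$ consists of an $m\times p$ design $\X_j$ and responses
\begin{equation}
\y_j=\X_j\beta+\bm\varepsilon_j,\qquad j=1,\dots,N,
\end{equation}
where $\beta=(\beta^1,\dots,\beta^p)^T$. Put $G_j=\X_j^T\X_j/m$ and $\bar G=N^{-1}\sum_jG_j$. These matrices are known, and all probabilities are conditional on them.

Let $R_j$ be a function of $G_j$ that has full row rank $d_j\le p$ and satisfies $R_j^TR_j=mG_j$. Define $v_j,\xi_j\in\R^{d_j}$ by $R_j^Tv_j=\X_j^T\y_j$ and $R_j^T\xi_j=\X_j^T\bm\varepsilon_j$. Then
\begin{equation}\label{reg}
v_j=R_j\beta+\xi_j ,
\end{equation}
and $\|\y_j-\X_jb\|^2-\|v_j-R_jb\|^2$ does not depend on $b$. For $A\subset\{1,\dots,p\}$, let $V_{jA}$ be the span of the columns of $R_j$ indexed by $A$.

Each batch selects a set $A_j$ by any rule that uses its own data and its own random numbers. We learn $A_j$ and $\X_{jA_j}^T\y_j$, and hence the projection $\widehat v_j$ of $v_j$ on $V_{jA_j}$. We say that the reports have {\it level} $t$, a known nonrandom number, if
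\begin{equation}\label{level}
\|v_j-\widehat v_j\|^2=\mathrm{RSS}_j(A_j)-\mathrm{RSS}_j(\{1,\dots,p\})\le t^2\quad\text{for all }j.
\end{equation}
Here $\mathrm{RSS}_j(A)$ is the residual sum of squares of least squares on the variables in $A$. A report of level $t$ also has every larger level.

\subsection{Motivating examples and related issues}

{\it Example 1. LASSO estimator.} Let $\widehat\beta_j$ minimize $\|\y_j-\X_jb\|^2/(2m)+\lambda_j\|b\|_1$ (Tibshirani, 1996), and let $A_j$ be its support. The reported penalty $\lambda_j\le\bar\lambda$ may be chosen from the data, for example by cross-validation. The optimality condition is
$$\X_j^T\y_j=mG_j\widehat\beta_j+m\lambda_jz_j,\qquad \|z_j\|_\infty\le1,\qquad z_j^k=\mathrm{sgn}(\widehat\beta_j^k)\ \text{ for }k\in A_j .$$
So the fit determines $\X_{jA_j}^T\y_j$. If the nonzero eigenvalues of $G_j$ are at least $\kappa$, then
$$\|v_j-\widehat v_j\|\le\|v_j-R_j\widehat\beta_j\|\le \frac{\|m\lambda_jz_j\|}{\sqrt{m\kappa}}\le\bar\lambda\sqrt{mp/\kappa},$$
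and we may take $t=\bar\lambda\sqrt{mp/\kappa}$. The same argument applies to any stationary point under a known coordinatewise penalty that is differentiable away from zero with slope at most $\bar\lambda$, such as SCAD or MCP.

{\it Example 2. Subset selection.} Let $A_j$ minimize $\mathrm{RSS}_j(A)+\nu|A|$, or let it result from backward elimination in which each deletion raises the RSS by at most $\nu$. The least squares fit on $A_j$ is then a report of level $\sqrt{p\nu}$. This level is bounded for a $C_p$-type penalty and is of order $\sqrt{\log m}$ for a BIC-type penalty.

If every $A_j$ contains the support of $\beta$, least squares on that support can be computed exactly for the pooled data. The ridge estimator is also easy to handle, since $\X_j^T\y_j=m(G_j+\lambda_jI)\widehat\beta_j$. The difficulty comes from batches that omit a relevant variable.

To see its effect, take $p=1$, standard normal errors, $G_j=1$ in half of the batches and $G_j=2$ in the others. Let $\lambda_j=t/\sqrt m$ and $\beta=h/\sqrt m$, with $t,h>0$ fixed. Lin and Li (2019) regress $\widehat\beta_j$ on $-\lambda_j/G_j$. The intercept is twice the average fit of the second half minus that of the first. Its mean is $f(h)/\sqrt m$, where $f$ does not depend on $m$, $f(0)=0$, and, for a standard normal $Z$,
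$$f'(0)=2P(|Z|>t/\sqrt2)-P(|Z|>t)<1 .$$
The inequality holds because $u\mapsto P(|Z|\le u)$ is concave. For small $h$ the bias is therefore of exact order $m^{-1/2}$, while the variance is $O(1/n)$. The estimator is inconsistent for fixed $m$, and it loses the root-$n$ rate whenever $N\to\infty$. Their theorem does not apply here because its representation fails.

\section{Global bias-correction estimate in linear model}

\subsection{Modeling}

We regard (\ref{reg}) as a regression whose responses are observed only through $\widehat v_j$. We use two conditions.

\begin{enumerate}
\item[{\it A1}.] The batches are independent, $E\xi_j=0$ and $E\xi_j\xi_j^T\preceq\sigma^2I$.
\item[{\it A2}.] For a known $\kappa\in(0,1]$, we have $\bar G\succeq\kappa I$, and the nonzero eigenvalues of each $G_j$ lie in $[\kappa,1/\kappa]$. In addition, one of the following holds.

(a) Every $G_j$ is nonsingular.

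(b) We know a number $B\ge\sqrt m\|\beta\|$, and
\begin{equation}\label{hoff}
\dist(x,F\cap F')\le(2/\kappa)\max\{\dist(x,F),\dist(x,F')\}
\end{equation}
for every $j$, every $x$, and all $F,F'$ that are intersections of spaces $V_{jA}$.
\end{enumerate}

Case (b) is meant for small batches, including $m<p$. Any given design satisfies (\ref{hoff}) for small $\kappa$, because the two sides are seminorms with the same null space. Since we condition on the $G_j$, ill-conditioned batches may be discarded beforehand. Below, $C$ and $C_1$ depend only on $p,\kappa,\sigma$ and, in case (b), on $B$. The value of $C$ may change from line to line.

The error distribution enters through two quantities, neither of which has to be known. The first measures spread:
$$\pi(u)=\min_j\inf_{\|x\|\le u}P(\|\xi_j-x\|\le1).$$
For fixed $u$, it is bounded away from zero in each of the following cases: i.i.d.\ normal errors; fixed $m$ and i.i.d.\ errors with a positive continuous density; and, for all large $m$, i.i.d.\ errors of positive finite variance with maximal leverage tending to zero. The last case follows from the central limit theorem. Some spread is needed for small $m$, since with bounded errors every local LASSO may equal zero.

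The second quantity measures asymmetry:
$$\eta=\max_j\sup_f|Ef(\xi_j)|.$$
The supremum is over smooth odd real functions of at most linear growth whose third directional derivatives are bounded by one. We have $\eta=0$ whenever each $\xi_j$ has the same distribution as $-\xi_j$. We call this the {\it symmetric case}. It holds if $\bm\varepsilon_j$ is symmetric given $\X_j$, which allows heteroscedasticity and dependence within a batch. It also holds for skewed errors if $\X_j$ is symmetric about zero and independent of them, since changing the sign of $\X_j$ preserves $G_j$.

\subsection{Estimation}

Suppose first that $p=1$ and that $b$ is close to a known center $a$. If the variable is omitted, we know only that the residual $v_j-R_jb$ is near $-R_ja$. A score function that is constant on this interval can still be evaluated. If it is also constant on the mirror image of the interval, it can be odd, and then it has mean zero in the symmetric case. The following steps do this for general $p$. Put
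$$K=4/\kappa,\qquad r_0=2\kappa^{-3/2}(1+t)/\sqrt m .$$

{\it Step 1. Pilot estimate.} Compute $\bar\beta=(n\bar G)^{-1}\sum_jR_j^T\widehat v_j$. Let $g$ be the nearest point of the grid $(r_0/\sqrt p)(\mathbb Z^p+\omega)$, where $\omega$ is uniform on $[0,1]^p$ and independent of everything else. The rounding is Le Cam's discretization device; see van der Vaart (1998, Section 5.7).

{\it Step 2. Search region.} In case (b), take $a=0$ and $r=\max\{r_0,2B/\sqrt m\}$. In case (a), put $\ell_i=r_0(6\sqrt pK^{p+1})^i$. Take the smallest $i\in\{0,\dots,p\}$ for which no $|g^k|$ lies in $(\ell_i,\ell_{i+1}]$; one exists by the pigeonhole principle. Then set
$$a^k=g^k\,1\{|g^k|>\ell_i\},\qquad r=6\sqrt p\,\ell_i .$$

{\it Step 3. Loss function.} Let $\F_j$ consist of all nonempty intersections of the affine subspaces $V_{jA}+R_ja$ and $V_{jA}-R_ja$, $A\subset\{1,\dots,p\}$. Put $T=2r\sqrt{m/\kappa}$ and $w_F=2TK^{\mathrm{codim}\,F}$. Define
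\begin{align}
\Lambda_j^0(x)&=\frac12\|x\|^2+\frac12\max_{F\in\F_j}\{w_F^2-\dist^2(x,F)\},\label{loss}\\
\Lambda_j(x)&=\int\Lambda_j^0(x+Tz)\phi(z)\,dz,\qquad \psi_j=\nabla\Lambda_j ,\nonumber
\end{align}
where $\phi$ is a fixed smooth even density supported in the unit ball of $\R^{d_j}$.

{\it Step 4. Global estimator.} Let
\begin{equation}\label{est}
\widetilde\beta\in\arg\min_{\|b-a\|\le r}\ \sum_{j=1}^N\Lambda_j(\widehat v_j-R_jb).
\end{equation}
The sparse version $\widetilde\beta^\circ$ minimizes the same function under the additional constraint that $b^k=0$ whenever $a^k=0$.

All four steps use only the reports, the Gram matrices and the constants $t,\kappa,B$.

\subsection{Theoretical property}

The first lemma replaces the closed representation. It is a deterministic statement. Write $L=2TK^p$.

\medskip\noindent{\bf Lemma 3.1.} {\it Under A2, the function $\Lambda_j$ is smooth, convex and even. Its derivatives of orders two to four are bounded by $C$, and $\|\psi_j(x)-x\|\le L\le C(1+t)$. For every report of level $t$ and every $b$ with $\|b-a\|\le r$,
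\begin{equation}\label{inv}
\Lambda_j(v_j-R_jb)-\Lambda_j(\widehat v_j-R_jb)=-(v_j-\widehat v_j)^TR_ja .
\end{equation}}

The right side of (\ref{inv}) does not involve $b$. Given $(a,r)$, the estimator is therefore the one that we would compute from the uncensored $v_j$, whatever the selection rules were. The next lemma gives the mean and the curvature of this criterion.

\medskip\noindent{\bf Lemma 3.2.} {\it Assume A1 and A2. There is a constant $C_1$ such that, with $\pi=\pi(C_1(1+t))$, the following hold for every nonrandom pair $(a,r)$ of the form in Step 2 with $\|a-\beta\|\le r/2$.

(i) $\|E\psi_j(\xi_j)\|\le C\eta$ and $E\psi_j(\xi_j)\psi_j(\xi_j)^T\succeq\pi I$.

(ii) There is an event $\mathcal E_j$, determined by $\xi_j$ and of probability at least $\pi$, on which $\nabla^2\Lambda_j(v_j-R_jb)=I$ for all $b$ with $\|b-a\|\le r$.

Moreover, for fixed designs and independent centered errors,
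$$\eta\le\max_j\sum_{i=1}^m\varrho_{ji}^{3/2}E|\varepsilon_{ji}|^3,$$
where $\varrho_{j1},\dots,\varrho_{jm}$ are the leverages in batch $j$.}

\medskip
Our main bound holds in finite samples.

\medskip\noindent{\bf Theorem 3.3.} {\it Assume A1 and A2. For all $N,m\ge1$, all $\beta$ and all reports of level $t$,
\begin{equation}\label{main}
E\|\widetilde\beta-\beta\|^2\le C\min\left\{\frac{1+t^2}{m},\ \frac1{\pi^2}\left(\frac{1+t^2}{n}+\frac{\eta^2}{m}\right)\right\}.
\end{equation}
In particular, in the symmetric case with $t$ bounded and $\pi$ bounded away from zero, $E\|\widetilde\beta-\beta\|^2=O(1/n)$ for arbitrary $N$ and $m$.}

\medskip
In case (a) the bound is uniform over $\beta\in\R^p$. It includes coefficients that most batches omit, and it covers the example of Section 2.2. Skewness is harmless in the classical range of $N$. With bounded third moments and leverages of order $1/m$, Lemma 3.2 gives $\eta=O(m^{-1/2})$, so the root-$n$ rate persists for $N=O(m)$.

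For inference, put $\widehat x_j=\widehat v_j-R_j\widetilde\beta$ and
$$\widehat J=\frac1n\sum_jR_j^T\nabla^2\Lambda_j(\widehat x_j)R_j,\qquad
\widehat\Omega=\frac1n\sum_jR_j^T\psi_j(\widehat x_j)\psi_j(\widehat x_j)^TR_j .$$

\noindent{\bf Theorem 3.4.} {\it Assume A1 and A2. Let $N\to\infty$, with $m$ and $\beta$ varying arbitrarily. Suppose that $t$ is bounded, $\pi$ is bounded away from zero, $N\eta^2\to0$, and the variables $\|\xi_j\|^2$ are uniformly integrable. Then
$$(\widehat J^{-1}\widehat\Omega\widehat J^{-1})^{-1/2}\sqrt n\,(\widetilde\beta-\beta)\stackrel d\rightarrow N(0,I_p),$$
and the eigenvalues of $\widehat J^{-1}\widehat\Omega\widehat J^{-1}$ stay in a compact subset of $(0,\infty)$ with probability tending to one.}

\medskip
We now allow $t$ to grow, as it does under the penalties used for consistent selection. Let $S\ne\emptyset$ be the support of $\beta$ and let $\gamma=\sqrt m\min_{k\in S}|\beta^k|$. Let $\widehat\beta^{\rm or}$ be the least squares estimator computed from all $n$ observations with $S$ known.

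\medskip\noindent{\bf Theorem 3.5.} {\it Assume A1 and A2(a), and let $t\to\infty$ and $t/\gamma\to0$. In the symmetric case, for arbitrary $N$,
\begin{equation}\label{oracle}
P(\widetilde\beta^{\circ k}=0\text{ for all }k\notin S)\to1,\qquad\sqrt n\,(\widetilde\beta^\circ-\widehat\beta^{\rm or})\stackrel p\rightarrow0 .
\end{equation}
Without symmetry, (\ref{oracle}) holds if $Nt^2=o(\gamma^4)$, and $\sqrt n(\widetilde\beta^\circ-\beta)=O_p(1)$ if $Nt^2=O(\gamma^4)$.}

\medskip
This theorem needs no condition on $\pi$. The requirement $t\to\infty$ is not a restriction on the batches, because the level can always be enlarged. In the LASSO setting of Lin and Li (2019), we obtain the following result.

\medskip\noindent{\bf Corollary 3.6.} {\it Let $\beta\neq0$ be fixed, and let the designs be fixed and satisfy A2. Let the errors be i.i.d.\ and symmetric with variance $\sigma^2$. Suppose that each batch reports a LASSO fit with any data-driven penalty $\lambda_j\le\bar\lambda=O(m^{-\delta})$, $\delta>0$.

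(i) If $m$ is fixed, $N\to\infty$ and the errors have a positive continuous density, then $\widetilde\beta$ is root-$n$ consistent and the conclusion of Theorem 3.4 holds.

(ii) Let $m\to\infty$ with $N$ arbitrary. Assume A2(a), $\bar G\to\Sigma$, and that the largest row norm of the designs is $o(\sqrt n)$. With $t=\max\{\bar\lambda\sqrt{mp/\kappa},\log m\}$,
$$\sqrt n\,(\widetilde\beta_S^\circ-\beta_S)\stackrel d\rightarrow N\big(0,\sigma^2(\Sigma_{SS})^{-1}\big).$$}

The covariance in (ii) is that of the oracle, with no inflation factor. Both parts allow identical designs, and neither assumes that the local fits have the right support.

\section{Limits of global bias-correction}

We show that the restrictions on $t$ and on asymmetry cannot be removed by another estimator. It is enough to consider $p=1$, all covariates equal to one, and the LASSO with the fixed penalty $\lambda=t/\sqrt m$. Then $\widehat\beta_j$ is the batch mean soft-thresholded at $\lambda$, and the reports have level $t$. In this section $\check\beta$ is any function of $\widehat\beta_1,\dots,\widehat\beta_N$, and $c>0$ is an absolute constant.

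\subsection{Weak coefficients}

\noindent{\bf Theorem 4.1.} {\it Let the errors be known to be i.i.d.\ $N(0,1)$, and let $t\ge1$. For all $N$, $m$ and $\check\beta$,
$$\sup_{|\beta|\le\lambda}P\left(|\check\beta-\beta|^2\ge c\min\left\{\frac{t^2}m,\frac{e^{t^2/5}}n\right\}\right)\ge\frac14 .$$}

For normal errors $\pi(u)\ge\exp\{-C(1+u^2)\}$, so (\ref{main}) is at most $C\min\{t^2/m,e^{Ct^2}/n\}$ for $t\ge1$. The two bounds agree up to a constant factor and the constant in the exponent. In particular, uniform root-$n$ consistency is possible if and only if $t$ is bounded.

\subsection{Asymmetric errors}

\noindent{\bf Theorem 4.2.} {\it Let $m\ge2$ and $0<\lambda\le1/2$. For all $N$ and $\check\beta$ there are $\beta\in[1/2,1]$ and an i.i.d.\ error distribution with mean zero and variance at most one such that
$$P\left(\sqrt n\,|\check\beta-\beta|\ge\frac t2\min\left\{\frac{\sqrt N}m,1\right\}\right)\ge\frac14 .$$}

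Here $\gamma^2\asymp m$. Suppose that $t\to\infty$ and $\lambda\to0$. By Theorems 3.5 and 4.2, the root-$n$ rate is attainable over all centered errors of bounded variance if and only if $N=O(m^2/t^2)$. For $\lambda=m^{-\delta}$ with $0<\delta<1/2$, this reads $N=O(m^{1+2\delta})$. Thus a mean and a variance condition alone cannot give a result for arbitrary $N$ from LASSO fits. The single estimator $\widetilde\beta^\circ$ attains the whole admissible range, and it has no restriction on $N$ under symmetry.

\section{Conclusions and future works}

The selection bias of local sparse fits can be removed after the responses have been discarded. Under symmetry, this yields the root-$n$ rate for any number of batches, and oracle efficiency when the nonzero coefficients are large relative to the local selection threshold.

Several questions remain. Our constants grow rapidly with $p$, and in case (a) the loss involves up to $3^p$ subspaces. The results are therefore theoretical statements for fixed dimension, and we make no claim about numerical performance. We have not determined the smallest variance attainable for fixed $m$, or the exact constant in the exponent of Theorem 4.1. Extensions to growing dimension and to nonlinear models would need further ideas.

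\section*{References}
\begin{description}
\item Alsulaimawi, Z. (2026). One-shot federated ridge regression: exact recovery via sufficient statistic aggregation. arXiv:2601.08216.
\item Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. {\it Ann. Statist.}, {\bf 46}, 1352--1382.
\item Chen, X. and Xie, M. (2014). A split-and-conquer approach for analysis of extraordinarily large data. {\it Statist. Sinica}, {\bf 24}, 1655--1684.
\item Chen, Y., Dong, G., Han, J., Pei, J., Wah, B. W. and Wang, J. (2006). Regression cubes with lossless compression and aggregation. {\it IEEE Trans. Knowl. Data Eng.}, {\bf 18}(12).
\item Fotakis, D., Kalavasis, A., Kontonis, V. and Tzamos, C. (2021). Efficient algorithms for learning from coarse labels. In {\it Conference on Learning Theory}.
\item Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. {\it J. Amer. Statist. Assoc.}, {\bf 114}, 668--681.
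\item Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. {\it J. Mach. Learn. Res.}, {\bf 18}, 1--30.
\item Lin, L. and Li, F. (2019). A global bias-correction DC method for biased estimation under memory constraint. arXiv:1904.07477.
\item Lin, L. and Lu, J. (2019). A race-DC in big data. arXiv:1911.11993.
\item Lin, N. and Xi, R. (2011). Aggregated estimating equation estimation. {\it Stat. Interface}, {\bf 4}, 73--83.
\item Mather, J. (2012). Notes on topological stability. {\it Bull. Amer. Math. Soc.}, {\bf 49}, 475--506.
\item Montagnani, L., Coolen, A. C. C. and Jonker, M. A. (2026). An accurate and single-communication federated inference algorithm. arXiv:2608.27063.
\item Powell, J. L. (1986). Symmetrically trimmed least squares estimation for Tobit models. {\it Econometrica}, {\bf 54}, 1435--1460.
\item Rosenblatt, J. D. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. {\it Inf. Inference}, {\bf 5}, 379--404.
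\item Salehkaleybar, S., Sharifnassab, A. and Golestani, S. J. (2021). One-shot federated learning: theoretical limits and algorithms to achieve them. {\it J. Mach. Learn. Res.}, {\bf 22}.
\item Tepav\v{c}evi\'c, P., Jakoveti\'c, D. and Savi\'c, M. (2026). One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\it J. R. Statist. Soc.} B, {\bf 58}, 267--288.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2017). Efficient distributed learning with sparsity. In {\it International Conference on Machine Learning}.
\item Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. {\it J. Mach. Learn. Res.}, {\bf 14}, 3321--3363.
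\end{description}

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}\setcounter{equation}{0}

Step 2 gives $r_0\le r\le Cr_0$, and $|a^k|>K^{p+1}r$ whenever $a^k\ne0$. Also $\|R_j\|\le\sqrt{m/\kappa}$. Consequently,
\begin{equation}\label{scales}
1+t\le T\le L\le C(1+t),\qquad t+r\|R_j\|\le T,\qquad \tfrac32r\|R_j\|\le T .
\end{equation}

\noindent{\it Proof of Lemma 3.1.} We drop the index $j$. The family $\F$ contains the whole space, equals $-\F$, and has at most $C$ members. We first check two properties:
\begin{enumerate}
\item[(G1)] inequality (\ref{hoff}) holds for all $F,F'\in\F$ that intersect;
\item[(G2)] disjoint members of $\F$ are at distance greater than $2L$.
\end{enumerate}
In case (b) all members are linear subspaces, so both follow from A2. In case (a) every member has the form
\begin{equation}\label{flats}
R\{u:u^k=s_ka^k\text{ for }k\in D\},\qquad D\subset\{1,\dots,p\},\quad s_k=\pm1,
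\end{equation}
and $\sqrt{m\kappa}\,\|u\|\le\|Ru\|\le\sqrt{m/\kappa}\,\|u\|$. In the coordinates $u$, the squared distance to a nonempty intersection of two such sets is at most the sum of the two squared distances. This gives (G1) with constant $\sqrt2/\kappa$. Disjoint members prescribe opposite values $\pm a^k\neq0$ for some $k$. Their distance is at least $2\sqrt{m\kappa}\,|a^k|>2\sqrt{m\kappa}\,K^{p+1}r=2L$, which is (G2).

Call $F$ {\it active} at $x$ if it attains the maximum in (\ref{loss}). Comparison with the whole space shows that an active $F$ satisfies
\begin{equation}\label{active}
\dist(x,F)<w_F\le L .
\end{equation}
We claim that
\begin{equation}\label{snap}
V\in\F,\ \dist(x,V)\le2T,\ F\text{ active at }x\quad\Longrightarrow\quad F\subset V .
\end{equation}
By (\ref{active}), the distance between $F$ and $V$ is at most $L+2T\le2L$. Hence $F'=F\cap V$ is nonempty by (G2). Suppose that $F\not\subset V$. Then $F'$ has larger codimension than $F$, so $w_{F'}\ge Kw_F$. By (G1), (\ref{active}) and $2T\le w_F$, we have $\dist(x,F')\le Kw_F/2$. Therefore
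$$w_{F'}^2-\dist^2(x,F')\ge\tfrac34K^2w_F^2>w_F^2 ,$$
which contradicts the activity of $F$. This proves (\ref{snap}).

Next write $\Lambda^0=\max_{F\in\F}f_F$, where
$$f_F(x)=\max_{y\in F}\{x^Ty-\tfrac12\|y\|^2\}+\tfrac12w_F^2 .$$
This shows that $\Lambda^0$ is convex, and it is even because $\F=-\F$. The convolution $\Lambda$ inherits both properties and is smooth.

The function $\Lambda^0(x)-\|x\|^2/2$ is a maximum of finitely many smooth functions. By (\ref{active}), the gradient of each active one has norm at most $L$, so the maximum is $L$-Lipschitz. Up to a constant, its convolution is $\Lambda(x)-\|x\|^2/2$. Thus $\|\psi(x)-x\|\le L$, and the derivatives of order $l=2,3,4$ of $\Lambda(x)-\|x\|^2/2$ are at most $CLT^{1-l}\le C$.

Finally, let $A$ be the reported set and put $V=V_A-Ra\in\F$. For $\|b-a\|\le r$ and $\|z\|\le1$, put
$$x=v-Rb+Tz,\qquad\widehat x=\widehat v-Rb+Tz .$$
By (\ref{level}) and (\ref{scales}), both points are within $t+r\|R\|+T\le2T$ of $V$. By (\ref{snap}), at both points the maximum defining $\Lambda^0$ may be restricted to $F\subset V$. The vector $x-\widehat x=v-\widehat v$ is orthogonal to $V_A$, so
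$$(x-\widehat x)^Ty=-(v-\widehat v)^TRa\qquad\text{for every }y\in V .$$
Hence $f_F(x)-f_F(\widehat x)=-(v-\widehat v)^TRa$ for every $F\subset V$. The same then holds for $\Lambda^0(x)-\Lambda^0(\widehat x)$. Integrating over $z$ proves (\ref{inv}). $\square$

\bigskip\noindent{\it Proof of Lemma 3.2.} (i) Each component of $\psi_j$ is odd, grows at most linearly and has third derivatives bounded by $C$. This gives the bound on the mean. Let $e$ be a unit vector. If $\|\xi_j-(L+2)e\|\le1$, then $e^T\psi_j(\xi_j)\ge1$. This gives the bound on the second moment, provided that $C_1(1+t)\ge L+2$.

(ii) Put $u=L+2T+1$ and $M=|\F_j|$, and let $Z\sim N(0,I_{d_j})$. Every proper member of $\F_j$ lies in a hyperplane, so $4MuZ$ is within $u$ of it with probability at most $1/(4M)$. Also $P(\|Z\|>2\sqrt p)\le1/4$. Hence there is a point $x_j$ at distance greater than $u$ from all proper members, with $\|x_j\|\le8M\sqrt p\,u$. Choose $C_1$ so that this bound is also at most $C_1(1+t)$, and let $\mathcal E_j=\{\|\xi_j-x_j\|\le1\}$.

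For $\|b-a\|\le r$ we have $\|R_j(b-\beta)\|\le T$ by (\ref{scales}). On $\mathcal E_j$, every point $v_j-R_jb+Tz$ with $\|z\|\le1$ is therefore at distance greater than $L$ from all proper members. By (\ref{active}), only the whole space is active near these points. There $\Lambda_j^0(x)=\|x\|^2/2+2T^2$, which proves (ii).

For the last statement, write $\xi_j=\sum_io_i\varepsilon_{ji}$, where $\|o_i\|^2=\varrho_{ji}$. Following Lindeberg's method, replace $\varepsilon_{ji}$ by $-\varepsilon_{ji}$ one index at a time, and expand $f$ to second order around the sum of the other terms. The first-order terms have mean zero and the second-order terms cancel. Each replacement thus changes the expectation by at most $\|o_i\|^3E|\varepsilon_{ji}|^3/3$. Since $f$ is odd, the total change has absolute value $2|Ef(\xi_j)|$. $\square$

\bigskip\noindent{\it Proof of Theorem 3.3.} Let $U=(n\bar G)^{-1}\sum_jR_j^T\xi_j$. By A1, A2 and (\ref{level}),
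\begin{equation}\label{pilot}
E\|U\|^2\le\frac{p\sigma^2}{\kappa n},\qquad\|\bar\beta-\beta-U\|\le\frac{t}{\kappa^{3/2}\sqrt m}\le\frac{r_0}2 .
\end{equation}
In case (a), $\|\widetilde\beta-\bar\beta\|\le Cr_0$. In case (b), both $\widetilde\beta$ and $\beta$ lie in the search ball. In either case $\|\widetilde\beta-\beta\|\le Cr_0+\|U\|$, which gives the first bound in (\ref{main}).

Let $\mathcal G=\{\|U\|\le r_0/2\}$. Outside $\mathcal G$ we have $\|\widetilde\beta-\beta\|\le C\|U\|$, and this contributes at most $C/n$ to the mean square error. On $\mathcal G$ we have $\|g-\beta\|\le2r_0$. Given $\omega$, at most $C$ grid points satisfy this inequality. In case (a), each of them yields a pair $(a,r)$ with
$$\|a-\beta\|\le\sqrt p\,\ell_i+2r_0\le r/2 .$$
In case (b) the pair is nonrandom and also satisfies $\|a-\beta\|\le r/2$. By summing over these pairs, it suffices to prove the second bound for one nonrandom pair with $\|a-\beta\|\le r/2$.

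By (\ref{inv}), $\widetilde\beta$ then minimizes over the ball the function
\begin{equation}\label{Q}
Q(b)=\sum_j\Lambda_j\big(\xi_j-R_j(b-\beta)\big).
\end{equation}
Put $W=-\nabla Q(\beta)=\sum_jR_j^T\psi_j(\xi_j)$. Independence and Lemmas 3.1 and 3.2 give
$$E\|W\|^2\le Cn(1+t^2)+CN^2m\eta^2 .$$
By convexity and Lemma 3.2(ii), $\nabla^2Q(b)\succeq H=\sum_j1_{\mathcal E_j}R_j^TR_j$ throughout the ball. We have $EH\succeq\pi\kappa nI$ and $E\|H-EH\|_F^2\le CNm^2$. By Chebyshev's inequality, $H\succeq(\pi\kappa n/2)I$ outside an event of probability at most $C/(\pi^2N)$. When this matrix inequality holds, the optimality of $\widetilde\beta$ gives
$$\frac{\pi\kappa n}2\|\widetilde\beta-\beta\|^2\le\{\nabla Q(\widetilde\beta)-\nabla Q(\beta)\}^T(\widetilde\beta-\beta)\le\|W\|\,\|\widetilde\beta-\beta\| .$$
Otherwise we use $\|\widetilde\beta-\beta\|^2\le4r^2\le C(1+t^2)/m$. Hence
$$E\|\widetilde\beta-\beta\|^2\le\frac{CE\|W\|^2}{\pi^2n^2}+\frac{C(1+t^2)}{\pi^2n},$$
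and the second bound follows. $\square$

\bigskip\noindent{\it Proof of Theorem 3.4.} The reports are independent and $\|\widehat v_j-R_j\beta\|\le\|\xi_j\|+t$. Therefore $E\|\bar\beta-E\bar\beta\|^2\le C(1+t^2)/n$. Let $g^*$ be the grid point nearest to $E\bar\beta$. Since $\omega$ is uniform and independent of $\bar\beta$,
$$P(g\ne g^*)\le(\sqrt p/r_0)\,E\|\bar\beta-E\bar\beta\|_1\le C/\sqrt N .$$
By (\ref{pilot}), $\|g^*-\beta\|\le r_0$. It thus suffices to prove the result along every nonrandom sequence of pairs $(a,r)$ with $\|a-\beta\|\le r/2$. The convergence is then uniform in $\omega$, and we may average over $\omega$.

For such a sequence, the preceding proof gives $\|\widetilde\beta-\beta\|=O_p(n^{-1/2})=o_p(r)$. So $\widetilde\beta$ is an interior point with probability tending to one. On that event $\nabla Q(\widetilde\beta)=0$. Differentiating (\ref{inv}) shows that $\widehat J$ and $\widehat\Omega$ are unchanged when each $\widehat v_j$ is replaced by $v_j$. Define
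$$J=\frac1nE\nabla^2Q(\beta),\qquad\Omega=\frac1n\sum_jR_j^TE\{\psi_j(\xi_j)\psi_j(\xi_j)^T\}R_j .$$
By Lemmas 3.1 and 3.2, both matrices are bounded and dominate $\pi\kappa I$.

The bound on third derivatives gives
$$n^{-1}\|\nabla^2Q(b)-\nabla^2Q(\beta)\|\le C\sqrt m\,\|b-\beta\|,$$
and $n^{-1}\nabla^2Q(\beta)-J=O_p(N^{-1/2})$ by Chebyshev's inequality. Hence $\widehat J-J\stackrel p\to0$. A Taylor expansion of $\nabla Q$ gives
$$\sqrt n(\widetilde\beta-\beta)=J^{-1}W/\sqrt n+o_p(1).$$
The $j$th summand of $W/\sqrt n$ has norm at most $CN^{-1/2}(\|\xi_j\|+L)$, so uniform integrability implies Lindeberg's condition. The mean of $W/\sqrt n$ is $O(\sqrt N\eta)=o(1)$, and its covariance is $\Omega+O(\eta^2)$. Thus $\Omega^{-1/2}W/\sqrt n\stackrel d\to N(0,I_p)$.

Finally, $\max_j\|\psi_j(v_j-R_j\widetilde\beta)-\psi_j(\xi_j)\|=O_p(N^{-1/2})$. The weak law of large numbers for uniformly integrable independent arrays then gives $\widehat\Omega-\Omega\stackrel p\to0$. Slutsky's lemma completes the proof. $\square$

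\bigskip\noindent{\it Proof of Theorem 3.5.} Since $t\to\infty$, (\ref{pilot}) gives $P(\mathcal G)\to1$. On $\mathcal G$ we have $\|g-\beta\|\le2r_0$. If $k\notin S$, then $|g^k|\le\ell_1\le\ell_{i+1}$, so $a^k=0$. If $k\in S$, then $t/\gamma\to0$ implies that eventually $a^k=g^k$ and $|a^k|\ge\gamma/(2\sqrt m)$. So $a$ has support $S$, which proves the first assertion. As before, there are at most $C$ possible pairs $(a,r)$. We fix one, and the bounds below are uniform in this choice.

Let $R_{jS}$ consist of the columns of $R_j$ in $S$, and put $\Delta_j(x)=R_{jS}^T\{\psi_j(x)-x\}$. We claim that, eventually,
\begin{equation}\label{vanish}
\Delta_j(x)=0\qquad\text{whenever }\|x\|<\sqrt\kappa\,\gamma/4 .
\end{equation}
A member (\ref{flats}) of $\F_j$ with $D\cap S\ne\emptyset$ is at distance at least $\sqrt\kappa\,\gamma/2$ from the origin. Since $L+T=o(\gamma)$, (\ref{active}) shows that it is inactive near every point $x+Tz$ with $\|z\|\le1$. Every other member is a linear subspace containing $V_{jS}$, and the distance to it is invariant under translations along $V_{jS}$. Hence $\Lambda_j(x)-\|x\|^2/2$ is locally constant along $V_{jS}$, which is (\ref{vanish}).

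Let $\mathcal B_j=\{\|\xi_j\|\ge\sqrt\kappa\,\gamma/8\}$, so that $P(\mathcal B_j)\le C/\gamma^2$. Consider $b$ in the search ball with support in $S$. The gradient of (\ref{Q}) in the coordinates $S$ satisfies
\begin{equation}\label{grad}
-\nabla_SQ(b)=n\bar G_{SS}(\widehat\beta^{\rm or}_S-b_S)+\sum_j\Delta_j\big(\xi_j-R_j(b-\beta)\big).
\end{equation}
We have $\|R_j(b-\beta)\|\le T=o(\gamma)$. By (\ref{vanish}), the $j$th term of the sum and its derivative in $b_S$ vanish outside $\mathcal B_j$. By Lemma 3.1, the derivative of the whole sum is bounded, uniformly in $b$, by
$$Cm\sum_j1_{\mathcal B_j}=O_p(n/\gamma^2)=o_p(n).$$
In particular, $Q$ is $(\kappa n/2)$-strongly convex on the constraint set with probability tending to one.

Next, $\|\Delta_j(\xi_j)\|\le C\sqrt m\,t\,1_{\mathcal B_j}$. The total variance of $\sum_j\Delta_j(\xi_j)$ is therefore at most $Cnt^2/\gamma^2=o(n)$. Its mean is zero in the symmetric case, because $\Delta_j$ is odd. In general the mean has norm at most $CN\sqrt m\,t/\gamma^2$. Put $\zeta=0$ in the symmetric case and $\zeta=\sqrt Nt/\gamma^2$ otherwise. Then
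$$n^{-1/2}\Big\|\sum_j\Delta_j(\xi_j)\Big\|\le C\zeta+o_p(1).$$

Finally, $\|\widehat\beta^{\rm or}-\beta\|=O_p(n^{-1/2})=o_p(r)$, so $\widehat\beta^{\rm or}$ lies in the constraint set with probability tending to one. By (\ref{grad}) and the derivative bound,
$$n^{-1/2}\|\nabla_SQ(\widehat\beta^{\rm or})\|\le C\zeta+o_p(1).$$
Strong convexity and the optimality of $\widetilde\beta^\circ$ now give $\sqrt n\|\widetilde\beta^\circ-\widehat\beta^{\rm or}\|\le C\zeta+o_p(1)$. All remaining assertions follow. $\square$

\bigskip\noindent{\it Proof of Corollary 3.6.} Condition A1 holds and $\eta=0$. In (i), $t$ is fixed by Example 1. We can write $\xi_j=O_j^T\bm\varepsilon_j$, where $O_j$ has orthonormal columns. Thus $\|\xi_j\|\le\|\bm\varepsilon_j\|$, which gives uniform integrability. Also
$$\pi(u)\ge\inf_{\|x\|\le u}P(\|\bm\varepsilon_1-x\|\le1)>0 .$$
Theorems 3.3 and 3.4 therefore apply. In (ii), $t\to\infty$ and $t=o(\sqrt m)=o(\gamma)$. Theorem 3.5 applies, and the Lindeberg--Feller theorem gives the limit of $\widehat\beta^{\rm or}$. $\square$

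\bigskip
Both lower bounds use Le Cam's two-point argument. Suppose that two models give the reports distributions at total variation distance at most $1/2$. Then, under one of them, any estimator errs by at least half the distance between the parameters with probability at least $1/4$.

\bigskip\noindent{\it Proof of Theorem 4.1.} Compare $\beta=0$ with $\beta=h/\sqrt m$, where $0<h\le t/8$. A report reveals $v=\sqrt m\,\bar y$ if $|v|>t$, and otherwise reveals only that $|v|\le t$. Let $\rho=\exp(hv-h^2/2)$, and take expectations under $v\sim N(0,1)$. Since $E\rho=1$, the chi-square divergence between the two distributions of one report is
$$\chi^2=E\big[(\rho-1)^21_{|v|>t}\big]+\frac{\big(E[(\rho-1)1_{|v|>t}]\big)^2}{P(|v|\le t)}\le2E\big[(\rho-1)^21_{|v|>t}\big].$$
The inequality uses Cauchy--Schwarz and $P(|v|>t)\le P(|v|\le t)$. We have $P(|v|>t)\le e^{-t^2/2}$ and
$$E(\rho-1)^4=e^{6h^2}-4e^{3h^2}+6e^{h^2}-3\le Ch^4e^{6h^2}.$$
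Another application of Cauchy--Schwarz gives $\chi^2\le Ch^2e^{3h^2-t^2/4}\le Ch^2e^{-t^2/5}$, with $C$ absolute. Take $h^2=\min\{t^2/64,\ e^{t^2/5}/(2CN)\}$. The divergence for $N$ reports is then at most $e^{1/2}-1<1$, so the total variation distance is at most $1/2$. The two-point argument gives the result. $\square$

\bigskip\noindent{\it Proof of Theorem 4.2.} Put $q=1/(m\max\{m,\sqrt N\})$. Under model $\theta\in\{0,1\}$, let the responses be independent. Each equals $1$ with probability $1-q$, and equals the outlying value $1-m(1-\theta\lambda)$ with probability $q$. The mean is
$$\beta_\theta=1-qm(1-\theta\lambda)\in[1/2,1],$$
and the variance is at most $qm^2\le1$.

Couple the two models so that the outliers occur at the same positions. A batch with no outlier has mean $1$ in both models. A batch with exactly one outlier has mean $\theta\lambda$, so its LASSO fit is zero in both. The reports can thus differ only if some batch has at least two outliers. This has probability at most $N(mq)^2/2\le1/2$. Since
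$$\sqrt n\,|\beta_1-\beta_0|=\sqrt n\,qm\lambda=t\min\{\sqrt N/m,1\},$$
the two-point argument completes the proof. $\square$

\end{document}
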